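# Independent Errors Make Adaptive Record Selection Exponentially Easier to Approximate

Claude

*Autonomous unpublished manuscript*

A data entry system must collect $N$ features from $D$ unreliable reports, choosing each report in light of what is still missing. This is a stochastic set cover problem. Its known approximation guarantees are logarithmic, which is optimal for error-free reports. We show that independent errors remove this barrier. If every entry fails independently with at least a fixed positive probability, a polynomial-time policy is within a factor $O(\log\log n)$ of the optimal adaptive policy, where $n=N+D$. Costs and report sizes are arbitrary, and each report can be examined only once. Unless NP = RP, no efficient policy achieves $o(\log\log n/\log\log\log n)$. When reports can be requested repeatedly, we determine the best ratio up to a constant, $\Theta(\log(1/\epsilon)+\log\log n)$, for all error floors $1/n\le\epsilon\le 1/\ln\ln n$.

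Additional Key Words and Phrases: Data entry, stochastic set cover, adaptive policies, hardness of approximation

## 1 INTRODUCTION

Clinical registries are assembled from overlapping reports that are costly to process and often wrong. The **Machine Assisted Record Selection** (**MARS**) framework of Shen, Qian, Huyuk, and van der Schaar [13] lets a machine choose the next report while a human removes erroneous entries. Its goal is to collect as many features as possible at the least expected cost. With equal costs, its adaptive **varying-order greedy** (**VOG**) rule collects a $1-1/e$ fraction of the optimal yield.

A registry, however, needs the remaining features too. How much more than the optimal policy must an efficient policy spend to get them? The theory of stochastic set cover gives a factor $1+\ln N$ [9, 12], and deterministic set cover shows that this is essentially the limit [2, 3]. But those hard instances consist of perfectly reliable reports. The MARS model has two further properties: its entries are independent, and every report has an error rate.

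We prove that these properties change the answer exponentially.

- For any fixed error floor, an efficient policy has ratio $O(\log\log n)$ against the optimal adaptive policy (Theorem 1).
- With equal costs, $O(T\log\log n)$ reports in expectation suffice to match the optimal adaptive yield of $T$ reports, up to $1/n$ of one feature (Corollary 2).
- The ratio is optimal up to a factor $O(\log\log\log n)$. For repeatable reports, the upper and lower bounds match up to a constant over a wide range of error rates (Theorems 3 and 4).
- VOG does not obtain this improvement (Proposition 5).

The main argument is information-theoretic. Because features are independent, the decision to examine a report can depend strongly on only logarithmically many of them, on average. After one suitable batch of reports, finishing each missing feature separately therefore costs only $O(\log n)$ times the optimum. Further batches, each costing a constant times the optimum, shrink this excess geometrically. Hence $O(\log\log n)$ batches suffice.

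Section 2 formulates the problem and Section 3 gives the algorithms. Section 4 analyzes them, with the longest proof deferred to Appendix A. Section 5 discusses earlier work and Section 6 concludes.

## 2 SYSTEM DESCRIPTION AND PROBLEM FORMULATION

### 2.1 Probabilistic Model

There are $N$ features and $D$ reports, and $n=N+D$. Examining report $j$ costs $\alpha_j>0$. It supplies a correct value of feature $i$ with known probability $p_{ij}$, independently over all pairs $(i,j)$.

Our $p_{ij}$ is the effective existence probability of [13], which includes the factor $1-\epsilon_j$ for the error rate of report $j$. If all error rates are at least $\epsilon\in(0,1)$, then

$$p_{ij}\le 1-\epsilon\qquad\text{for all } i,j.$$

This is our only restriction on the probabilities. We write

$$\gamma=\frac{\ln(1/\epsilon)}{1-\epsilon},\qquad 1\le\gamma\le 1+\ln(1/\epsilon).$$

Costs are per report, as in the fixed-order algorithm and the experimental setup of [13]. We do not treat the variant in which a report becomes cheaper as features are collected.

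### 2.2 Problem Formulation

A policy $\pi$ examines reports one at a time, each at most once. After each one it sees which missing features were collected, and it may stop. A feature $i$ that is still missing at the end incurs a penalty $h_i>0$, which may represent its value or the cost of a manual look-up.

Let $C(\pi)$ be the expected examination cost and $M(\pi)$ the expected penalty. Approximation ratios refer to

$$\mathrm{OPT}=\min_\pi\,\{C(\pi)+M(\pi)\},$$

where the minimum is over all adaptive policies. This is stochastic set cover in which the penalties act as reliable singleton sets.

In the **repeatable** variant [5], a report may be examined any number of times, with fresh outcomes each time.

### 2.3 Hidden Thresholds

We use a reformulation due to Crutchfield et al. [1]. Define the **exposure** of feature $i$ to report $j$ by

$$\ell_{ij}=-\ln(1-p_{ij})\le\gamma p_{ij}.$$

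Draw independent $\mathrm{Exp}(1)$ thresholds $\xi_1,\dots,\xi_N$. Declare feature $i$ collected once its total exposure to examined reports reaches $\xi_i$. By memorylessness, this generates the original process under every policy.

When a feature is collected, a policy can sample its threshold from the correct conditional law. We may therefore treat $\xi_i$ as revealed at that moment.

For any policy, let $x_j$ count its examinations of $j$, and let $u_i=(\xi_i-\sum_j\ell_{ij}x_j)^+$. Memorylessness gives

$$\sum_j\ell_{ij}x_j+u_i\ge\xi_i,\qquad \mathbb E[u_i]=\mathbb P(i\text{ is missing at the end}).\tag{1}$$

## 3 REPORT SELECTION ALGORITHMS

The **price** of report $j$ for feature $i$ is $\kappa_{ij}=\alpha_j/p_{ij}$, with $\kappa_{ij}=\infty$ if $p_{ij}=0$. To **chase** $i$ up to $b$ means to examine the unexamined reports with $\kappa_{ij}\le b$, in increasing order of price, for as long as $i$ is missing.

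### 3.1 Posterior-Guided Selection (PGS)

Fix $\delta\in(0,1/4]$. Table 1 defines the quantities used by the algorithm.

Table 1. Table of Notations

| Notation | Definition |
|---|---|
| $L_i(S,t)$ | Sum of $\ell_{ij}$ over reports with $j\in S$ or $\kappa_{ij}\le t$ |
| $\Lambda$ | $\ln(N/\delta)$ |
| $t_i$ | $\min\{h_i,\ \inf\{t: L_i(\varnothing,t)\ge\Lambda\}\}$ |
| $\tau$ | $1/(150\Lambda)$ |
| $\zeta$ | $\min\{\tau,\ \delta/(20\gamma D)\}$ |
| $K$ | $1+2\lceil160\ln\ln(1+1/\zeta)\rceil$ |
| $\rho$ | $\gamma\,(200K+100\ln(1+1/\tau)+3)$ |

Report $j$ is **primary** for $i$ if $\kappa_{ij}<t_i$, and **secondary** otherwise. The primary reports of a feature have total exposure less than $\Lambda$.

The algorithm is guided by a linear program that knows the thresholds. Let $(x,u)=(x(\xi),u(\xi))$ be a fixed optimal solution of

$$\min\ \rho\sum_j\alpha_jx_j+\frac1{1-\delta}\sum_ih_iu_i\quad\text{s.t.}\quad \sum_j\ell_{ij}x_j+u_i\ge\xi_i\ \ \forall i,\quad x\in[0,1]^D,\quad u\ge0.\tag{2}$$

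After round $r$, the algorithm holds a set $S_r$ of batch reports and a price level $b_{i,r}$ for each feature. Put $s_{i,r}=L_i(S_r,b_{i,r})$. Let $\mathcal F_r$ consist of the coins used in steps 1–3 of the first $r$ rounds, together with the values $\min\{\xi_i,s_{i,r'}\}$ for all $i$ and $r'\le r$. Define

$$\mu_j^r=\mathbb E[x_j\mid\mathcal F_r].$$

**ALGORITHM 1: PGS**

**Initialize:** $S_0=\varnothing$ and $b_{i,0}=0$ for all $i$.

**For** $r=1,\dots,K$:

1. *Estimate.* By simulation, find $\hat\mu_j\in[(\mu_j^{r-1}-\zeta)^+,\ \mu_j^{r-1}]$ for every $j$.
2. *Draw a batch.* Form $S_r$ from $S_{r-1}$ by adding each other report independently with probability $q_j=\min\{1,200\gamma\hat\mu_j\}$.
3. *Set price levels.* If $\xi_i\le s_{i,r-1}$, keep $b_{i,r}=b_{i,r-1}$. Otherwise, treating $S_r$ as fixed, define
$$\chi_i(t)=\sum_{j\text{ primary for }i,\ \kappa_{ij}>t}\ell_{ij}\Big(\mathbb E[x_j\mid\mathcal F_{r-1},\,\xi_i>L_i(S_r,t)]-2\mu_j^{r-1}-\tau\Big)^+.$$
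Start at $t=b_{i,r-1}$. While an estimate of $\chi_i(t)$, accurate to $0.005$, exceeds $0.015$, raise $t$ to the next primary price. Let $b_{i,r}$ be the final $t$.
4. *Process.* Examine all unexamined reports of $S_r$. Then chase each feature $i$ up to $b_{i,r}$.

**Finally:** chase each feature $i$ up to $h_i$, and stop.

Step 3 terminates because $\chi_i$ vanishes from the last primary price onward. It raises the level only while the feature's own failure to appear would make (2) use its primary reports much more than usual.

After step 4, either $i$ has been collected or every report counted in $s_{i,r}$ has been examined. The algorithm therefore knows $\mathcal F_r$. It may know more, but it ignores the rest when planning.

The levels $s_{i,r}$ depend only on $\mathcal F_{r-1}$ and fresh coins. By induction, the thresholds are independent given $\mathcal F_r$, and each is either known or distributed as $s_{i,r}+\mathrm{Exp}(1)$. All the expectations above can thus be estimated by sampling thresholds and solving (2).

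### 3.2 Repeatable Reports

With repeatable reports, one batch is enough. Let $g_i=\min\{h_i,\min_j\kappa_{ij}\}$. This is the expected cost of finishing feature $i$ alone, either by repeating its lowest-priced report or by paying its penalty. Define the convex program

$$\Psi(\theta)=\min_{z\ge0}\Big\{\sum_j\alpha_jz_j+\theta\sum_ig_i\exp\Big(-\sum_jp_{ij}z_j\Big)\Big\}.\tag{3}$$

**ALGORITHM 2: Batch and Finish**

1. Solve (3) for $\theta=1$, to additive accuracy $\max_ig_i$.
2. Examine each report $j$ an independent $\mathrm{Poisson}(z_j)$ number of times.
3. Finish every missing feature alone.

## 4 PERFORMANCE ANALYSIS

### 4.1 PGS

**Theorem 1.** *Algorithm 1 can be implemented in time polynomial in the input length and $1/\delta$. The resulting policy $\pi$ satisfies, for every adaptive policy $\pi^*$,*

$$C(\pi)+M(\pi)\le\rho\,C(\pi^*)+(1+3\delta)\,M(\pi^*),\qquad \rho=O\big(\gamma\log\log(\gamma n/\delta)\big).$$

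*In particular, for fixed $\epsilon$ it is an $O(\log\log n)$-approximation.*

The proof is in Appendix A. Since the factor on the penalty is nearly one, the theorem also applies to the budgeted objective of [13].

**Corollary 2.** *Suppose all reports cost one. Let $F^*$ be the largest expected number of features that an adaptive policy can collect with $T$ reports, where $1\le T\le D$. A polynomial-time policy collects at least $F^*-1/n$ features in expectation, using $O(\gamma T\log\log(\gamma n))$ reports in expectation.*

*Proof.* Put $m^*=N-F^*$ and $\delta=1/(12n^2)$. Run PGS with a common penalty $h$. Its expected cost $C_h$ and expected number $m_h$ of missing features satisfy

$$C_h+hm_h\le\rho T+h\big(m^*+\tfrac1{4n}\big).\tag{4}$$

Take a grid of values $h$ with spacing $1/(4n^3)$, from $1/N$ to the first point above $4n\rho T$. At $h=1/N$, use the policy that examines nothing, which also satisfies (4). Estimate every $C_h$ to within one by simulation.

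If the last estimate is at most $\rho T+1$, use the last policy. By (4), it misses at most $m^*+1/(2n)$ features in expectation.

Otherwise, some adjacent points $h<h'$ have estimates on either side of $\rho T+1$. Mix their policies so that the estimated cost is exactly $\rho T+1$. The true cost then lies in $[\rho T,\rho T+2]$. Both policies satisfy (4) with multiplier $h'$, up to an additive $N/(4n^3)$. Since $h'\ge1/N$, the mixture also misses at most $m^*+1/(2n)$ features.

It remains to use enough simulations that the estimates fail with total probability at most $1/(2n^2)$. □

### 4.2 Repeatable Reports

**Theorem 3.** *With $D\ge2$ repeatable reports, Algorithm 2 has approximation ratio at most $9\gamma+\ln\ln(2D)$, for any number of features.*

*Proof.* For $0<\theta\le1$, let $z$ minimize (3). Put $s_i=\sum_jp_{ij}z_j$ and $y_i=\theta g_ie^{-s_i}$. Optimality gives $\sum_ip_{ij}y_i\le\alpha_j$, with equality when $z_j>0$. Hence

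$$\Psi(\theta)=\sum_iy_i(1+s_i).$$

An examination of $j$ collects expected $y$-weight at most $\alpha_j$, and $y_i\le h_i$. Thus $\sum_iy_i\le\mathrm{OPT}$. The same argument with a single feature gives $g_i\le\mathrm{OPT}$, so the algorithm's expected total cost is at most $\Psi(1)+\mathrm{OPT}$.

Reusing $z$ at $\theta'\ge\theta$ shows that $\Psi(\theta')\le\Psi(\theta)+(\theta'/\theta-1)\mathrm{OPT}$. Summing over increasingly fine partitions of $[\theta,1]$ gives

$$\Psi(1)\le\Psi(\theta)+\ln(1/\theta)\,\mathrm{OPT}.\tag{5}$$

Now take $\theta=1/\ln(2D)$ and $Y_i=\theta g_i\mathbf 1\{\xi_i>s_i\}$. Then $\mathbb EY_i=y_i$ and $\mathbb E[Y_i\xi_i]=y_i(1+s_i)$.

For each $j$, the variables $p_{ij}Y_i/(\theta\alpha_j)$ are independent, lie in $[0,1]$, and have total mean at most $1/\theta$. By the exponential Markov inequality, their sum exceeds $3/\theta$ with probability at most $e^{(e-4)/\theta}\le1/(2D)$.

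Let $Y_i'=Y_i$ if $\sum_{k\ne i}p_{kj}Y_k\le3\alpha_j$ for all $j$, and let $Y_i'=0$ otherwise. This condition is independent of $\xi_i$ and has probability at least $1/2$. Moreover, $\sum_i\ell_{ij}Y_i'\le4\gamma\alpha_j$ and $Y_i'\le h_i$ always hold. Multiply the inequality in (1), for an optimal policy, by $Y_i'$ and sum over $i$. This gives

$$\tfrac12\Psi(\theta)\le\mathbb E\sum_iY_i'\xi_i\le4\gamma\,\mathrm{OPT}.$$

Together with (5) and $\gamma\ge1$, this proves the theorem. □

### 4.3 Computational Limits

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $\epsilon=\epsilon(n)\in[1/n,1/2]$ be polynomial-time computable. Unless NP = RP, no randomized policy using polynomial time per step has, for all large $n$, ratio at most*

$$c\left(\ln\frac1\epsilon+\frac{\ln\ln n}{1+\ln\ln\ln n/\ln(1/\epsilon)}\right).$$

*This holds with or without repeatable reports, even if all $p_{ij}\in\{0,1-\epsilon\}$.*

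For fixed $\epsilon\le1/2$, the bound is $\Omega(\log\log n/\log\log\log n)$. For $\epsilon\le1/\ln\ln n$, it matches Theorem 3 up to a constant.

*Proof.* We use the following consequence of [2]: given a set cover instance of size $m$ with optimum $k$, it is NP-hard to find a cover with at most $\frac12k\ln m$ sets. We may assume that $m$ is large and, by trying all values, that $k$ is known.

Suppose that, for any set $U$ of uncovered elements, we can find with probability at least $1/3$ at most $Bk$ sets that leave at most a fraction $e^{-\lambda}$ of $U$ uncovered. Success can be checked. Iterating therefore produces, in expected polynomial time, a cover of size at most

$$Bk\,\big(1+(\ln m)/\lambda\big).\tag{6}$$

We obtain two such procedures by simulating a policy whose ratio is too small. A simulation is aborted if its cost exceeds $B$. Every instance below is padded to $n=m^2$ with useless reports of cost one. A report *contains* a feature if the corresponding probability is $1-\epsilon$.

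*First term.* The features are the elements of $U$, each with penalty $1/(\epsilon|U|)$. Each set becomes a report of cost $1/k$ containing its elements. Examining an optimal cover shows that $\mathrm{OPT}\le2$.

A policy with ratio $\frac1{80}\ln(1/\epsilon)$ has total cost at most $B=\frac1{20}\ln(1/\epsilon)$ with probability at least $1/2$. It then uses at most $Bk$ sets and misses at most a fraction $B\epsilon\le\sqrt\epsilon$ of $U$. Since $\ln(1/\epsilon)\le2\ln m$, expression (6) is at most $\frac15k\ln m$.

*Second term.* Put

$$z=\lfloor\tfrac14\ln\ln m\rfloor,\quad a=2\cdot4^z,\quad G=10m,\quad w=\frac1{zG},\quad R=\left\lceil\frac{\ln z}{\ln(1/\epsilon)}\right\rceil.$$

Draw $G$ independent uniform tuples from $U^a$. A tuple avoids a given $V\subseteq U$ with $|V|\ge4^{-z}|U|$ with probability at most $e^{-2}$. Hence, except with probability $2^m(2/e)^G\le1/10$, every such $V$ meets more than half of the tuples.

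For each position of each tuple, create a block of $z^2$ features, labeled by the element in that position. Every feature has penalty $w$. There are two kinds of reports.

- For each set, create $R$ *set reports* of cost $1/k$. They contain all blocks whose labels belong to the set.
- For each tuple and each choice of one feature from each of its $a$ blocks, create $16z$ *tuple reports* of cost $w$ containing the chosen features.

Since $z^{2a}=m^{o(1)}$, there are $m^{1+o(1)}$ features and reports before padding.

We claim that $\mathrm{OPT}\le R+17$. First examine all set reports of an optimal cover, at cost $R$. Each feature remains missing independently with probability at most $1/z$. Then examine $16z$ reports per tuple, each containing a missing feature from every unfinished block of that tuple. This costs $16$ in total.

In a given block, the number $Y$ of features left by the set reports satisfies $\mathbb Ee^Y\le e^{2z}$. The block ends unfinished only if an independent variable $X\sim\mathrm{Bin}(16z,1-\epsilon)$ is less than $Y$. Since $\mathbb Ee^{-X}\le e^{-5z}$, this has probability at most $e^{-3z}$. The expected penalty is at most $Gaz^2we^{-3z}\le1$, which proves the claim.

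Conversely, consider any execution, and let $V$ be the part of $U$ not covered by the sets whose reports were examined. If a tuple meets $V$, one of its blocks is untouched by set reports. Each feature of that block requires its own tuple report or its own penalty. The tuple therefore costs at least $z^2w=z/G$. If $|V|\ge4^{-z}|U|$, the total cost exceeds $z/2$.

A policy with ratio $z/(4(R+17))$ has total cost at most $z/2$ with probability at least $1/2$. It thus gives the procedure above with $B=z/2$ and $\lambda=z\ln4$. For large $m$, expression (6) is then at most $\frac12k\ln m$.

For each $m$, use the construction that gives the larger bound. □

### 4.4 Comparison with VOG

With per-report costs, VOG examines the report that maximizes $\sum_{i\text{ missing}}p_{ij}/\alpha_j$.

**Proposition 5.** *For $\epsilon=1/2$ and $D=O(N^2)$, VOG has ratio $\Omega(\log N/\log\log N)$ under every stopping rule.*

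*Proof.* Give feature $i$ penalty $2$ and $N$ private reports of cost $1/i$. Add $N$ shared reports of cost $2$ that contain every feature. All nonzero probabilities are $1/2$. Write $H_N=\sum_{i\le N}1/i$.

If $i$ is the largest missing feature, its private reports score $i/2$, while shared reports score at most $i/4$. With probability at least $1-N2^{-N}\ge1/2$, every feature has a successful private report. In that case VOG never examines a shared report, and it pays at least $H_N$.

In contrast, examining $\lceil\log_2H_N\rceil$ shared reports and then using private ones costs $O(\log H_N)$ in expectation. □

## 5 RELATED WORKS

Goemans and Vondrák [5] introduced stochastic covering, with and without repetition. Logarithmic guarantees for adaptive greedy were developed in [6, 9, 10, 12], and comparable guarantees with few rounds in [4]. These results allow arbitrary distributions within a report and are optimal in that generality. To our knowledge, no sublogarithmic guarantee was known for independent entries with an error floor. Grandoni et al. [7] obtain logarithmic guarantees for a different problem, in which sets are reliable, demand is random, and decisions are fixed in advance.

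The closest work is that of Crutchfield et al. [1], who give a doubly logarithmic approximation for scheduling independent jobs on unreliable machines. We borrow their hidden thresholds and their comparison with a solver that knows them. Their algorithm doubles the target exposure in each round. This relies on reusable machines and on a flow-based rounding with constant loss. Neither is available here, since reports are used up and the covering program can have a logarithmic integrality gap.

Buying solutions of sampled scenarios is familiar from boosted sampling [8]. Charging an examination to the feature it collects is standard, and appears for example in [12]. Lemma 6 below rests on superadditivity of relative entropy, in the manner of the entropic proof of Chang's inequality [11].

## 6 CONCLUSIONS

For any fixed error floor $\epsilon\le1/2$, and assuming NP ≠ RP, the best efficient approximation ratio for adaptive record selection is $(\log\log n)^{1+o(1)}$. For error-free reports it is logarithmic.

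A factor $\log\log\log n$ still separates our bounds at fixed $\epsilon$. We also do not know whether the additive dependence on $\log(1/\epsilon)$ in Theorem 3 is achievable without repetition. The constants of PGS are large and have not been optimized.

## APPENDIX

## A PROOF OF THEOREM 1

Until Section A.5, we assume exact arithmetic and that all estimates meet their tolerances. Here $(x,u)$ always denotes the solution of (2). Put $\bar C=\mathbb E\sum_j\alpha_jx_j$ and $\bar u_i=\mathbb Eu_i$.

Let $\mathcal F_r^-$ consist of $\mathcal F_{r-1}$ and the coins of steps 1–3 in round $r$. It determines $S_r$ and all $b_{i,r}$. The conditional law of $\xi$ is the same given $\mathcal F_r^-$ as given $\mathcal F_{r-1}$. Define

$$W_{i,r}(t)=\mathbf 1\{b_{i,r}\le t,\ \xi_i>L_i(S_r,t)\},\qquad \Delta_{i,r}(t)=(1-\delta)\,\mathbb EW_{i,r}(t)-\bar u_i.$$

The indicator $W_{i,r}(t)$ is nonincreasing in $r$.

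We use three elementary facts. First, since $x\le1$, every set $J$ of reports satisfies

$$\sum_{j\in J}\ell_{ij}x_j+u_i\ge\Big(\xi_i-\sum_{j\notin J}\ell_{ij}\Big)^+.\tag{7}$$

Second, since $\ell_{ij}\le\gamma p_{ij}$, all numbers $d_j\ge0$ satisfy

$$\int_0^\infty\sum_{j:\kappa_{ij}>t}\ell_{ij}d_j\,dt\le\gamma\sum_j\alpha_jd_j.\tag{8}$$

Third, for $j\notin S_{r-1}$, averaging over the batch draw gives

$$\mathbb E\,e^{-\ell_{ij}\mathbf 1\{j\in S_r\}}=1-q_jp_{ij}\le\begin{cases}e^{-200\ell_{ij}\hat\mu_j}&\text{if }q_j<1,\\ e^{-\ell_{ij}\hat\mu_j}&\text{always.}\end{cases}\tag{9}$$

### A.1 An Information Inequality

For $\sigma>0$, let $\psi_\sigma(y)=(y+\sigma)\ln(1+y/\sigma)-y$. Since $\psi_\sigma'(y)=\ln(1+y/\sigma)$, we have

$$0\le\psi_\sigma(y)\le y\ln(1+1/\sigma)\qquad\text{for }y\in[0,1].\tag{10}$$

**Lemma 6.** *Let $f\in[0,1]$ be a function of independent variables $Z_1,\dots,Z_N$, with mean $\mu$. Put $d_i=\mathbb E\big(\mathbb E[f\mid Z_i]-2\mu-\sigma\big)^+$. Then*

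$$\sum_id_i\le\mathbb E\psi_\sigma(f)-\psi_\sigma(\mu).$$

*Moreover, $\mathbb P(A)\,(\mathbb E[f\mid A]-2\mu-\sigma)^+\le d_i$ for every event $A$ determined by $Z_i$.*

*Proof.* Let $g=(f+\sigma)/(\mu+\sigma)$ and $g_i=\mathbb E[g\mid Z_i]$. By independence, both $g$ and $\prod_ig_i$ are probability densities. Nonnegativity of their relative entropy gives

$$\sum_i\mathbb E[g_i\ln g_i]\le\mathbb E[g\ln g].$$

We have $\mathbb Eg_i=1$ and $(y-2)^+\le y\ln y-y+1$ for $y>0$. Hence $\sum_i\mathbb E(g_i-2)^+\le\mathbb E[g\ln g]$. Multiplying by $\mu+\sigma$ proves the first claim. The second is Jensen's inequality. □

### A.2 The Cost of the Rounds

**Lemma 7.** *Algorithm 1 satisfies*

$$C(\pi)+M(\pi)\le\gamma\big(200K+100\ln(1+1/\tau)\big)\bar C+\sum_i\int_0^{h_i}\mathbb EW_{i,K}(t)\,dt.$$

*Proof.* Each batch has expected cost at most $200\gamma\bar C$, since $\hat\mu_j\le\mu_j^{r-1}$ and $\mathbb E\mu_j^{r-1}=\mathbb Ex_j$.

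When report $j$ is examined in a chase of $i$, it collects $i$ with conditional probability $p_{ij}$. We may therefore replace its cost by a charge $\kappa_{ij}$, paid only on success, without changing the expectation. Also charge $h_i$ if $i$ is missing at the end. Each feature is charged at most once, by an amount $\Gamma_i\le h_i$.

Suppose $\Gamma_i>t$ and $b_{i,r-1}\le t<b_{i,r}$. The charge was then made in round $r$ or later. Just before it, $i$ was missing although $S_r$ and all reports of price at most $t$ had been examined. Thus $\xi_i>L_i(S_r,t)$. Similarly, $\Gamma_i>t\ge b_{i,K}$ implies $W_{i,K}(t)=1$. Therefore

$$\Gamma_i\le\sum_{r=1}^K\int_{b_{i,r-1}}^{b_{i,r}}\mathbf 1\{\xi_i>L_i(S_r,t)\}\,dt+\int_0^{h_i}W_{i,K}(t)\,dt.\tag{11}$$

Fix $r$ and condition on $\mathcal F_r^-$. The variables $Z_i=\min\{\xi_i,s_{i,r}\}$ are independent, and $\mu_j^r$ is a function of them with mean $\mu_j^{r-1}$. Let $d_{ij}$ be the quantities of Lemma 6 for $f=\mu_j^r$ and $\sigma=\tau$.

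The function $\chi_i$ is constant between successive values visited in step 3. Hence $\chi_i(t)\ge0.01$ for $b_{i,r-1}\le t<b_{i,r}$. For such $t$, the event $A=\{\xi_i>L_i(S_r,t)\}$ is almost surely determined by $Z_i$, so $\mathbb E[x_j\mid A]=\mathbb E[\mu_j^r\mid A]$. It follows that

$$\mathbb P(A)\le100\,\mathbb P(A)\chi_i(t)\le100\sum_{j:\kappa_{ij}>t}\ell_{ij}d_{ij}.$$

By (8) and Lemma 6, the round-$r$ terms of (11), summed over $i$, have expectation at most

$$100\gamma\sum_j\alpha_j\,\mathbb E\big[\psi_\tau(\mu_j^r)-\psi_\tau(\mu_j^{r-1})\big].$$

This telescopes over $r$. By (10), the total is at most $100\gamma\ln(1+1/\tau)\bar C$. □

### A.3 The First Batch Leaves a Logarithmic Excess

**Lemma 8.** $\displaystyle\sum_i\int_0^{h_i}\Delta_{i,1}(t)^+\,dt\le\gamma\ln(1+1/\zeta)\,\bar C.$

*Proof.* Let $d_{ij}$ be the quantities of Lemma 6 for $f=x_j$, $Z_i=\xi_i$, and $\sigma=\zeta$. By (10), $\sum_id_{ij}\le\mu_j^0\ln(1+1/\zeta)$.

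Fix $i$ and $t$, and condition on the estimates $\hat\mu$ of round 1. Put

$$J=\{j:q_j<1,\ \kappa_{ij}>t\},\qquad s=\sum_{j\notin J}\ell_{ij}+2\sum_{j\in J}\ell_{ij}\hat\mu_j.$$

Every report outside $J$ is counted in $L_i(S_1,t)$. Hence (9) gives $\mathbb EW_{i,1}(t)\le e^{-s}$.

Take the expectation of (7) given $A=\{\xi_i>s\}$, and use $\mathbb E[\xi_i\mid A]=s+1$:

$$\begin{aligned}1&\le\mathbb E[u_i\mid A]+\sum_{j\in J}\ell_{ij}\big(\mathbb E[x_j\mid A]-2\hat\mu_j\big)\\&\le\mathbb E[u_i\mid A]+\sum_{j\in J}\ell_{ij}\big(\mathbb E[x_j\mid A]-2\mu_j^0-\zeta\big)^++3\zeta\gamma D.\end{aligned}$$

The last term is at most $\delta$. Multiplying by $\mathbb P(A)=e^{-s}$ gives

$$(1-\delta)e^{-s}\le\bar u_i+\sum_{j:\kappa_{ij}>t}\ell_{ij}d_{ij}.$$

The right side does not depend on $\hat\mu$. Thus $\Delta_{i,1}(t)^+\le\sum_{j:\kappa_{ij}>t}\ell_{ij}d_{ij}$, and (8) completes the proof. □

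### A.4 The Excess Contracts

**Lemma 9.** *For $t<t_i$ and $2\le r\le K-1$,*

$$\Delta_{i,r+1}(t)^+\le\big(1-\tfrac1{160}\big)\,\Delta_{i,r-1}(t)^+.$$

*Proof.* Fix $i$ and $t$, and write $W_r=W_{i,r}(t)$.

*Step 1: batch $r$ is good with probability at least $1/2$.* Let $J(b)$ be the set of primary reports $j\notin S_{r-1}$ with $\kappa_{ij}>b$ and $q_j<1$ in round $r$. Put $\beta(b)=\sum_{j\in J(b)\cap S_r}\ell_{ij}$. Call the batch *good* if

$$20\sum_{j\in J(b)}\ell_{ij}\hat\mu_j\le\beta(b)+0.1\qquad\text{for all }b\ge0.$$

Given $\mathcal F_{r-1}$ and $\hat\mu$, the factors

$$\exp\big(200\ell_{ij}\hat\mu_j-10\ell_{ij}\mathbf 1\{j\in S_r\}\big),\qquad j\in J(0),$$

are independent, and have mean at most one by (9). Their partial products, in decreasing order of price, form a nonnegative supermartingale. If the batch is not good, one of these products exceeds $e$. By the maximal inequality, this has probability at most $1/e$.

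*Step 2: at the chosen level, (2) relies on penalties or secondary reports.* Condition on $\mathcal F_r^-$. Suppose that the batch is good, that $\xi_i>s_{i,r-1}$, and that $b:=b_{i,r}\le t$. Put $s=s_{i,r}$ and $\beta=\beta(b)$. Let $\mathbb E'$ and $\mathbb P'$ denote further conditioning on $\xi_i>s$. Define

$$a=\mathbb E'u_i,\qquad Q=\sum_{j\in J(b)}\ell_{ij}x_j,\qquad R=\sum_{j\text{ secondary},\ j\notin S_r}\ell_{ij}x_j.$$

We claim that

$$a<\tfrac1{20}\quad\Longrightarrow\quad\mathbb P'\big(R\ge\tfrac12\big)\ge\tfrac16.\tag{12}$$

Every report that appears in neither $Q$ nor $R$ is counted in $s$, and so are the reports of $J(b)\cap S_r$. Hence (7) gives

$$Q+R+u_i\ge\xi_i-s+\beta.$$

Step 3 of the algorithm stopped at $b$, so $\chi_i(b)\le0.02$. Primary reports have total exposure below $\Lambda$, and the batch is good. Therefore

$$\mathbb E'Q\le0.02+2\sum_{j\in J(b)}\ell_{ij}\hat\mu_j+(2\zeta+\tau)\Lambda\le0.05+\beta/10.$$

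If $a<1/20$, Markov's inequality gives $\mathbb P'\big(Q+u_i\ge(1+\beta)/2\big)\le1/5$. Also $\mathbb P'(\xi_i-s\ge1)=1/e$. Thus $R\ge(1+\beta)/2$ with probability at least $1/e-1/5>1/6$, which proves (12).

*Step 3: batch $r+1$ removes part of the excess.* Keep the conditioning of Step 2. Put

$$v=e^{\,s-L_i(S_r,t)}\le1,\qquad Y=\sum_{j\notin S_r,\ \kappa_{ij}>t}\ell_{ij}\mu_j^r,\qquad y=\mathbb E'\min\{1,Y\}.$$

On the event $\xi_i>s$, memorylessness gives

$$\mathbb P(W_r=1\mid\mathcal F_r)=\mathbb E\big[(\xi_i-L_i(S_r,t))^+\mid\mathcal F_r\big]=v.$$

So (7) implies $\min\{1,Y\}\ge v-\mathbb E[u_i\mid\mathcal F_r]$, and hence $y\ge v-a$.

Secondary reports have price at least $t_i>t$, so we also have $Y\ge\mathbb E[R\mid\mathcal F_r]$. By (12), $y\ge1/12$ whenever $a<1/20$. In all cases,

$$vy\ge(v-a)/20.\tag{13}$$

Indeed, this follows from $y\ge1/12$ if $a<1/20$, follows from $y\ge v-a$ if $v>a\ge1/20$, and is trivial if $v\le a$.

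Given $\mathcal F_r$ and $W_r=1$, the variable $\xi_i-L_i(S_r,t)$ is $\mathrm{Exp}(1)$ and independent of the coins of round $r+1$. By (9) and $\zeta\gamma D\le\delta/20$, the conditional probability that $W_{r+1}=0$ is at least

$$1-e^{-(Y-\delta/20)^+}\ge\tfrac12\big(\min\{1,Y\}-\delta/20\big).$$

Together with (13), this gives

$$\mathbb E'[W_r-W_{r+1}]\ge\tfrac v2\,(y-\delta/20)\ge\tfrac1{40}\big((1-\delta)v-a\big).$$

*Step 4: remove the conditioning.* We have $u_i\ge0$, and $W_r=0$ when $\xi_i\le s$. Hence

$$\mathbb E[W_r-W_{r+1}\mid\mathcal F_r^-]\ge\tfrac1{40}\,\mathbb E[(1-\delta)W_r-u_i\mid\mathcal F_r^-].$$

This also holds if $\xi_i\le s_{i,r-1}$ or $b_{i,r}>t$, because then $W_r=W_{r+1}=0$. It therefore holds whenever batch $r$ is good.

Since $W_{r-1}\ge W_r$, we may replace $W_r$ by $W_{r-1}$ on both sides. The right side then depends only on $\mathcal F_{r-1}$, and the left side is nonnegative for every batch. Step 1 and Jensen's inequality give

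$$\mathbb E[W_{r-1}-W_{r+1}]\ge\tfrac1{80}\,\Delta_{i,r-1}(t)^+.$$

Multiplying by $1-\delta\ge1/2$ proves the lemma. □

### A.5 Completing the Proof

*Prices below $t_i$.* Apply Lemma 9 for $r=2,4,\dots,K-1$. By Lemma 8 and the choice of $K$,

$$\sum_i\int_0^{t_i}\Delta_{i,K}(t)\,dt\le\gamma\bar C.\tag{14}$$

*Prices from $t_i$ to $h_i$.* For $t_i\le t<h_i$, we have $L:=L_i(\varnothing,t)\ge\Lambda$. Let $A_i$ be the event that $\xi_i$ is the only threshold exceeding $\Lambda$. These events are disjoint. All other thresholds are at most $\Lambda$ with probability at least $1-\delta$, so (7) gives

$$(1-\delta)\,\mathbb EW_{i,K}(t)\le(1-\delta)e^{-L}\le\mathbb E\big[(\xi_i-L)^+\mathbf 1_{A_i}\big]\le\bar u_i+\sum_{j:\kappa_{ij}>t}\ell_{ij}\,\mathbb E[x_j\mathbf 1_{A_i}].$$

By (8) and disjointness,

$$\sum_i\int_{t_i}^{h_i}\Delta_{i,K}(t)\,dt\le\gamma\bar C.\tag{15}$$

*The total.* Inequalities (14) and (15) bound the last term of Lemma 7 by $(\sum_ih_i\bar u_i+2\gamma\bar C)/(1-\delta)$. Hence

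$$C(\pi)+M(\pi)\le\rho\bar C+\frac1{1-\delta}\sum_ih_i\bar u_i.$$

The right side is the expected optimum of (2). By (1), every run of $\pi^*$ gives a feasible solution of (2). The right side is therefore at most $\rho C(\pi^*)+(1+2\delta)M(\pi^*)$.

*Running time.* The algorithm needs polynomially many means of $[0,1]$-valued variables, each to accuracy $\min\{\zeta/2,\ 0.001/\Lambda\}$. By Hoeffding's inequality, they can all be obtained with failure probability $2^{-P}$, in time polynomial in $P$, $1/\delta$, and the input length. Our analysis covers the idealized algorithm that replaces failed estimates by exact values. The real algorithm differs from it with probability at most $2^{-P}$.

For finite precision, define $x(\xi)$ as the output of a fixed linear programming solver on data rounded to $P$ binary places, and put $u_i=(\xi_i-\sum_j\ell_{ij}x_j)^+$. This pair is exactly feasible, which is all that the lemmas use, and its objective error is exponentially small in $P$. The required finite-precision samples can also be generated with exponentially small total variation error.

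Every run costs at most $\sum_j\alpha_j+\sum_ih_i$, whereas $M(\pi^*)\ge\sum_ih_i\prod_j(1-p_{ij})$. The ratio of these two quantities is at most exponential in a polynomial of the input length. A polynomial $P$ therefore keeps the total effect of all these errors below $\delta M(\pi^*)$. This completes the proof of Theorem 1. □
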